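\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\card}{{\rm card}}
\newcommand{\supp}{{\rm supp}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{On the Sharp Rate and the Optimal Noise Radius\\ of the SINDy Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A governing equation can be learned from data by selecting a few terms from a dictionary of $n$ candidate functions. The SINDy algorithm does this by repeatedly solving a least-squares problem and discarding the coefficients below a threshold. Zhang and Schaeffer proved that it stops within $n$ steps at a local minimizer of an $\ell^0$-penalized objective. We sharpen both conclusions, for the unmodified algorithm and every dictionary of full column rank. First, the number of steps is at most $\min\{n,2\tau+1\}$, where $\tau$ is an effective count of the singular values that are small relative to the ratio of residual to threshold. This is sharp within a factor of two near every prescribed spectrum. Second, we find the exact noise radius within which the limit is the least-squares fit on the true support, provided each true coefficient avoids an explicit union of short intervals. No method that is exact on noiseless data has a larger radius, and we give conditions under which the limit is a global minimizer. For polynomial dictionaries of degree $p$ on well-spread data, the algorithm takes $O(\log p)$ steps and tolerates noise of a size independent of $p$, while the tolerance of a single thresholding step can be exponentially small.
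\end{abstract}

\section{Introduction}

In model identification one observes a process $u(t)$ and seeks a short formula for the right-hand side of $\dot u=f(u)$. The \textit{sparse identification of nonlinear dynamics} (SINDy) method \cite{BPK} evaluates $n$ candidate functions on the data, stores them as the columns of a matrix $A\in\R^{m\times n}$, and stores estimates of one component of $\dot u$ in a vector $b\in\R^m$. Given a threshold $\lambda>0$, it computes:
\begin{subequations}\label{eq:scheme}
\begin{align}
x^0&=A^\dagger b,\\
S^k&=\{j:\ |x^k_j|\ge\lambda\},\\
x^{k+1}&=\underset{\supp(x)\subseteq S^k}{\rm argmin}\ \|Ax-b\|_2 .
\end{align}
\end{subequations}

The basic convergence theorem is due to Zhang and Schaeffer \cite{ZS}. Let $A$ have full column rank and $\|A\|_2=1$, and set:
\begin{align}
F(x):=\|Ax-b\|_2^2+\lambda^2\|x\|_0. \label{eq:F}
\end{align}
They proved that the scheme reaches a fixed point within $n$ steps and decreases $F$ along the way, that its fixed points are local minimizers of $F$, and that the global minimizers of $F$ are fixed points. They also characterized recovery in one step, showed by example that further steps can help, and asked how the threshold, the noise, and the recovery error are related.

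Two questions are left open by that theorem. The bound $n$ does not explain why a few steps usually suffice. Also, the least-squares fit on \emph{any} set of columns is a local minimizer of $F$, so local minimality does not identify the model that is found.

Recent accounts of the algorithm still rely on the guarantees of \cite{ZS}; see \cite{Reg,WK}. In \cite{WK}, the authors give a range of thresholds for recovery in one iteration. In \cite{MB}, support recovery is studied for the weak form of SINDy in the limit of continuum data. A procedure which selects once from the least-squares solution and then refits is analyzed in \cite{DP}, and magnitude pruning in linear models is analyzed in \cite{EKT}. The closest global results that we know concern backward elimination, which deletes one column at a time. It solves the subset selection problem when the residual is small \cite{CB}, and \cite{AG} gives an explicit sufficient bound in terms of the smallest singular value of $A$. For polynomial dictionaries, however, both that singular value and the one-step noise tolerance can be exponentially small in the degree.

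\subsection{Contribution}

In Section \ref{sec:analysis}, we replace the bound $n$ by $\min\{n,2\tau+1\}$, with $\tau$ given by Equation \eqref{eq:tau}. This needs no hypothesis beyond those of \cite{ZS}. Arbitrarily near every spectrum there are problems requiring $\min\{n,\tau+1\}$ steps, and neither bound can be improved in terms of $\tau$. We then identify the limit. For each support $S$ there is a number $\delta(S)$ such that noise smaller than $\lambda\delta(S)$ leads to exact support recovery, unless a true coefficient lies in one of a few intervals of length $2\lambda$. This radius is optimal for every dictionary and every support. The results are collected in Theorem \ref{thm:summary}. In Section \ref{sec:application}, we apply the analysis to polynomial dictionaries.

\section{Convergence Analysis}\label{sec:analysis}

Throughout, $A\in\R^{m\times n}$ has rank $n$, columns $a_j$, and singular values $0<\mu_1\le\dots\le\mu_n$, listed in \emph{increasing} order. It is not normalized unless we say so. For $U\subseteq[n]:=\{1,\dots,n\}$, let $P_U$ be the orthogonal projection onto the span of $\{a_j:j\in U\}$, and let $P:=P_{[n]}$. We write $A_U^\dagger v$ for the vector in $\R^n$ which is supported in $U$ and satisfies $AA_U^\dagger v=P_Uv$.

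For $j\in U$, let $d_j(U)$ be the length of $a_j-P_{U\setminus\{j\}}a_j$, and let $q_j(U)$ be the unit vector in its direction. We abbreviate $d_j:=d_j([n])$. If $\supp(x)\subseteq U$, then $\langle q_j(U),Ax\rangle=d_j(U)x_j$. Hence, for such $x$ and for all $v\in\R^m$:
\begin{align}
d_j(U)\,|x_j|\le\|Ax\|_2,\qquad (A_U^\dagger v)_j=\frac{\langle q_j(U),v\rangle}{d_j(U)}. \label{eq:dual}
\end{align}

With $S^{-1}:=[n]$, the iterates satisfy $x^k=A^\dagger_{S^{k-1}}b$ and $S^k\subseteq\supp(x^k)\subseteq S^{k-1}$. The \emph{number of steps} is $T:=\min\{k\ge0:x^{k+1}=x^k\}$, and the limit is $\hat x:=x^T$. Finally, let:
\begin{align*}
\Lambda:=\{x\in\R^n:\ |x_j|\ge\lambda\ \text{ for all } j\in\supp(x)\}.
\end{align*}
The fixed points of the scheme are the vectors $x\in\Lambda$ with $x=A^\dagger_{\supp(x)}b$.

\subsection{Algorithmic Convergence}

For $\rho\ge0$, define:
\begin{align}
\tau(\rho):=\max\left\{t\in[n]:\ \sqrt t\,(\mu_1\mu_2\cdots\mu_t)^{1/t}\le\rho\right\}, \label{eq:tau}
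\end{align}
with $\tau(\rho):=0$ if the set is empty. The first theorem says that a long run must end with a large residual.

\begin{theorem}\label{thm:rate}
Let $b\in\R^m$ and $\epsilon:=\|A(x^0-\hat x)\|_2$. Then $\epsilon\le\|A\hat x-b\|_2\le\|b\|_2$, and:
\begin{align*}
T\le\min\{n,\ 2\tau(\epsilon/\lambda)+1\}.
\end{align*}
\end{theorem}

The proof estimates one determinant from both sides. A device of this kind is used for greedy reduced bases in \cite{DPW}.

\begin{proof}
The bounds on $\epsilon$ hold because $Ax^0=Pb$ and $A\hat x=P_{S^T}b$. For $0\le k<T$ we have $x^{k+1}\ne x^k$, and so $S^k\subsetneq S^{k-1}$. This gives $T\le n$, as in \cite{ZS}.

Let $t:=\lfloor T/2\rfloor$. We must show that $t\le\tau(\epsilon/\lambda)$, and we may assume $t\ge1$. Let $Y\in\R^{n\times t}$ have columns:
\begin{align*}
y^i:=x^{2i-2}-x^{2i},\qquad i\in[t].
\end{align*}
Since $2i-1<T$, we can choose $j_i\in S^{2i-2}\setminus S^{2i-1}$. These indices are distinct. Moreover, $|x^{2i-2}_{j_i}|\ge\lambda$, and $x^k_{j_i}=0$ for all $k\ge2i$. It follows that $|y^i_{j_i}|\ge\lambda$, and that $y^l_{j_i}=0$ for $l>i$. The rows $j_1,\dots,j_t$ of $Y$ therefore form a triangular matrix, and the Cauchy--Binet formula gives $\det(Y^TY)\ge\lambda^{2t}$.

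Factor $Y=WZ$, where $W$ has orthonormal columns and $Z$ is square. By Cauchy interlacing, the $i$-th smallest eigenvalue of $W^TA^TAW$ is at least $\mu_i^2$. Thus:
\begin{align}
\det(Y^TA^TAY)=\det(W^TA^TAW)\det(Y^TY)\ge(\mu_1\cdots\mu_t)^2\lambda^{2t}. \label{eq:detlow}
\end{align}

On the other hand, the vectors $A(x^k-x^{k+1})=(P_{S^{k-1}}-P_{S^k})b$ are mutually orthogonal, since the sets $S^k$ are nested. Their squared norms sum to $\epsilon^2$. So the vectors $Ay^i$ are mutually orthogonal, and $\sum_i\|Ay^i\|_2^2\le\epsilon^2$. By the inequality of arithmetic and geometric means:
\begin{align}
\det(Y^TA^TAY)=\prod_{i=1}^t\|Ay^i\|_2^2\le(\epsilon^2/t)^t. \label{eq:detup}
\end{align}
Equations \eqref{eq:detlow} and \eqref{eq:detup} yield $\sqrt t\,(\mu_1\cdots\mu_t)^{1/t}\le\epsilon/\lambda$, as required.
\end{proof}

Taking logarithms in the last inequality gives a bound in which $n$ does not appear.

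\begin{corollary}
If $t=\lfloor T/2\rfloor\ge1$, then:
\begin{align*}
t\log t\le2\sum_{i:\ \mu_i<\epsilon/\lambda}\log\frac{\epsilon}{\lambda\mu_i}.
\end{align*}
\end{corollary}

Thus only the singular values below $\epsilon/\lambda$ contribute, and each does so logarithmically. By comparison, the refinement in \cite{ZS} is in terms of $\card(S^0)$, which a single small singular value can make of order $n$.

\subsection{Convergence to the Global Minimizers}

We now write:
\begin{align*}
b=Ax^*+\eta,\qquad S:=\supp(x^*),\qquad s:=\card(S)<n,
\end{align*}
where $\eta$ is an arbitrary vector. We say that the scheme \emph{recovers} $S$ if $\supp(\hat x)=S$. In that case $\hat x=A_S^\dagger b=x^*+A_S^\dagger\eta$.

To separate the noise from the coefficients, we run the scheme on $\eta$ alone and never discard an index of $S$:
\begin{align}
U^{-1}:=[n],\qquad z^k:=A^\dagger_{U^{k-1}}\eta,\qquad U^k:=S\cup\{j:|z^k_j|\ge\lambda\}. \label{eq:aux}
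\end{align}
The sets $U^k$ are nested, and $z^k$ is constant from $K:=\min\{k\ge0:z^{k+1}=z^k\}$ on. For $j\in S$, define the \emph{exceptional set}:
\begin{align*}
E_j:=\bigcup_{k=0}^K\left(-z^k_j-\lambda,\ -z^k_j+\lambda\right).
\end{align*}
It depends on $A$, $\eta$, $\lambda$, and $S$, but not on the values of the coefficients. We call $x^*$ \emph{regular} if $x^*_j\notin E_j$ for all $j\in S$. Describing a selection event by intervals, with the rest of the data held fixed, is a familiar step in selective inference \cite{LSST}.

\begin{lemma}\label{lem:aux}
We have $K\le\min\{n-s,\ 2\tau(\|P\eta\|_2/\lambda)+1\}$. Moreover, $S\subseteq\supp(\hat x)$ if and only if $x^*$ is regular. In that case $x^k=x^*+z^k$ for all $k$, and $T=K$.
\end{lemma}

\begin{proof}
For $k<K$ we have $S\subseteq U^k\subsetneq U^{k-1}$, so $K\le n-s$. If $k\ge1$ and $j\in U^{k-1}\setminus U^k$, then $j\notin S$, and hence $|z_j^{k-1}|\ge\lambda$. The proof of Theorem \ref{thm:rate} therefore applies with $(\eta,z^k,U^k)$ in place of $(b,x^k,S^k)$. Since $\|A(z^0-z^K)\|_2\le\|P\eta\|_2$, the second bound follows.

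Suppose that $S^{k-1}=U^{k-1}$, as is the case for $k=0$. This set contains $S$, so $x^k=x^*+z^k$, and $S^k$ agrees with $U^k$ outside $S$. If $|x^*_j+z^k_j|\ge\lambda$ for all $j\in S$, then $S^k=U^k$ and the induction continues. Otherwise an index of $S$ is discarded, and it never returns. The first alternative holds for all $k$ exactly when $x^*$ is regular.
\end{proof}

So a large error in a true coefficient is harmless, unless it happens to cancel that coefficient to within $\lambda$. The false terms are controlled by the following quantity:
\begin{align}
\delta(S):=\min\left\{\|Aw\|_2:\ \supp(w)\not\subseteq S,\ \ |w_j|\ge1\text{ for all }j\in\supp(w)\setminus S\right\}. \label{eq:delta}
\end{align}
The feasible set is closed and $A$ is injective, so the minimum is attained and is positive. Note that \emph{every} nonzero entry of $w$ outside $S$ must be large. For this reason $\delta(S)$ can be far greater than $\mu_1$.

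\begin{theorem}\label{thm:global}
Assume that $\|P\eta\|_2<\lambda\delta(S)$.
\begin{enumerate}[(i)]
\item The scheme recovers $S$ if and only if $x^*$ is regular. In that case, $\hat x$ is the only fixed point whose support contains $S$.
\item If $x^*$ is regular and $\|P\eta\|_2<\lambda\delta(S)/2$, then $\hat x$ is the unique global minimizer of $\|Ax-b\|_2$ over $\Lambda$.
\item Let $\|A\|_2=1$. If $x^*$ is regular, then every global minimizer of $F$ whose support contains $S$ equals $\hat x$. If
\begin{align}
d_j|x_j^*|>2\|P\eta\|_2+\lambda\sqrt s\quad\text{for all }j\in S, \label{eq:strong}
\end{align}
then $x^*$ is regular, and $\hat x$ is the unique global minimizer of $F$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $x$ be a fixed point with support $U\supseteq S$, and let $w:=(x-A_S^\dagger b)/\lambda$. Then:
\begin{align*}
\lambda\|Aw\|_2=\|(P_U-P_S)b\|_2=\|(P_U-P_S)\eta\|_2\le\|P\eta\|_2<\lambda\delta(S).
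\end{align*}
If $U\ne S$, then $w$ is feasible in Equation \eqref{eq:delta}, because $x\in\Lambda$. This is a contradiction, so $U=S$ and $x=A_S^\dagger b$. The claim now follows from Lemma \ref{lem:aux}.

(ii) Let $x\in\Lambda$ with $x\ne\hat x$. If $\supp(x)\subseteq S$, then $x$ has a strictly larger residual than $\hat x=A_S^\dagger b$. Otherwise $(x-x^*)/\lambda$ is feasible in Equation \eqref{eq:delta}, and so:
\begin{align*}
\|Ax-Pb\|_2\ge\lambda\delta(S)-\|P\eta\|_2>\|P\eta\|_2=\|Ax^*-Pb\|_2\ge\|A\hat x-Pb\|_2.
\end{align*}
Since $\|Ax-b\|_2^2=\|Ax-Pb\|_2^2+\|b-Pb\|_2^2$, the residual of $x$ is again strictly larger.

(iii) Global minimizers of $F$ are fixed points \cite{ZS}, so the first assertion follows from (i). Assume Equation \eqref{eq:strong}. By Equation \eqref{eq:dual}, $d_j|z^k_j|\le\|Az^k\|_2\le\|P\eta\|_2$. As $d_j\le1$, we get $|x_j^*+z^k_j|>\lambda\sqrt s/d_j\ge\lambda$ for $j\in S$, so $x^*$ is regular. If $x_j=0$ for some $j\in S$, then Equation \eqref{eq:dual} also gives:
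\begin{align*}
\|Ax-Pb\|_2\ge d_j|x_j^*|-\|P\eta\|_2>\|P\eta\|_2+\lambda\sqrt s .
\end{align*}
Hence $F(x)>\|b-Pb\|_2^2+\|P\eta\|_2^2+\lambda^2s=F(x^*)$. Therefore the support of every global minimizer contains $S$.
\end{proof}

If $b=Ax$ with $x\in\Lambda$, the scheme returns $x$. No procedure with this property has a larger radius, whatever its computational cost.

\begin{proposition}\label{prop:optimal}
There is a vector $\eta$ with $\|\eta\|_2=\lambda\delta(S)$ for which the following hold.
\begin{enumerate}[(i)]
\item The scheme does not recover $S$ for any $x^*$ with support $S$.
\item Let $\Psi:\R^m\to\R^n$ be any map with $\Psi(Ax)=x$ for all $x\in\Lambda$. Then $\Psi(Ax^*+\eta)$ contains a false term whenever each $x^*_j$, $j\in S$, avoids one interval of length $2\lambda$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $w$ attain the minimum in Equation \eqref{eq:delta}, and let $\eta:=\lambda Aw$. Then $b=A(x^*+\lambda w)$. If $|x^*_j+\lambda w_j|\ge\lambda$ for all $j\in S$, then $x^*+\lambda w\in\Lambda$. Both $\Psi$ and the scheme then return this vector, whose support strictly contains $S$. In the remaining case, the scheme discards an index of $S$ in its first step.
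\end{proof}

Requiring success for all noise vectors in a ball leads to a necessary and sufficient condition with no exceptional set. It extends the one-step criterion of \cite{ZS} to the full iteration.

\begin{proposition}\label{prop:uniform}
Let $\epsilon>0$. The scheme recovers $S$ for every $\eta$ with $\|\eta\|_2<\epsilon$ if and only if:
\begin{align*}
\epsilon\le\lambda\delta(S)\qquad\text{and}\qquad\epsilon\le d_j\,(|x_j^*|-\lambda)\quad\text{for all }j\in S.
\end{align*}
\end{proposition}

\begin{proof}
The second condition gives $|z_j^k|\le\|\eta\|_2/d_j<|x_j^*|-\lambda$, so $x^*$ is regular. Sufficiency then follows from Theorem \ref{thm:global}. The first condition is necessary by Proposition \ref{prop:optimal}. If the second fails at $j$, then by Equation \eqref{eq:dual} some multiple $\eta$ of $q_j([n])$ with $\|\eta\|_2<\epsilon$ gives $|x^0_j|<\lambda$.
\end{proof}

By Equation \eqref{eq:dual}, the corresponding condition for $S^0=S$ has $\min_{j\notin S}d_j$ in place of $\delta(S)$. The ratio of these two numbers measures what is gained by iterating.

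Although Equation \eqref{eq:delta} is a nonconvex problem, its value is easy to estimate. Define:
\begin{align*}
\underline\delta(S):=\min_{U\supsetneq S}\ \max_{j\in U\setminus S}d_j(U).
\end{align*}

\begin{proposition}\label{prop:plank}
We have $\underline\delta(S)\le\delta(S)\le(n-s)\,\underline\delta(S)$. To compute $\underline\delta(S)$, start from $U=[n]$ and repeatedly delete an index $j\in U\setminus S$ with the largest $d_j(U)$. The smallest of these $n-s$ values equals $\underline\delta(S)$.
\end{proposition}

The lower bound is analogous to the Gram--Schmidt bound used in lattice decoding \cite{Babai}, and the deletion order is that of V-BLAST \cite{VBLAST}. The upper bound uses Bang's argument for the plank problem \cite{Bang}.

\begin{proof}
If $w$ is feasible in Equation \eqref{eq:delta} and $U=S\cup\supp(w)$, then $\|Aw\|_2\ge d_j(U)$ for all $j\in U\setminus S$. This proves the lower bound.

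For the upper bound, let $U$ attain $\underline\delta(S)$, and write $q_j=q_j(U)$. Choose signs $\xi_j$ that maximize the norm of $y:=\sum_{j\in U\setminus S}\xi_jq_j$. Expanding $\|y-2\xi_jq_j\|_2^2\le\|y\|_2^2$ gives $\xi_j\langle q_j,y\rangle\ge1$. By Equation \eqref{eq:dual}, the vector $w:=\underline\delta(S)A_U^\dagger y$ is feasible, and $\|Aw\|_2\le(n-s)\underline\delta(S)$.

Each value recorded by the deletion procedure is at least $\underline\delta(S)$, by definition. When it first deletes an index $j$ of the optimal set $U$, the current set $V$ contains $U$. The value recorded then is $d_j(V)\le d_j(U)\le\underline\delta(S)$.
\end{proof}

Next we show that irregularity is unlikely. Part (ii) applies to every fixed coefficient vector with large enough entries, and relates the threshold, the noise level, and the error.

\begin{corollary}\label{cor:prob}
\begin{enumerate}[(i)]
\item Fix $A$, $S$, $\lambda$, and $\eta$ with $\|P\eta\|_2<\lambda\delta(S)$. If each $x^*_j$, $j\in S$, has a density bounded by $1/\beta$, then the scheme recovers $S$ with probability at least $1-2s(K+1)\lambda/\beta$.
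\item Fix $A$, $\lambda_0>0$, and $x^*$ with $|x^*_j|\ge\beta\ge6\lambda_0$ on $S$. Let $\eta\sim\mathcal N(0,\sigma^2I)$, and let $\log(\lambda/\lambda_0)$ be uniform on $[0,1]$ and independent of $\eta$. Let $0<\epsilon\le\lambda_0\delta(S)$, and let $N$ be an integer such that $K\le N$ whenever $\|P\eta\|_2<\epsilon$. Then the probability that $S$ is not recovered is at most:
\begin{align*}
\mathbb P\left(\sigma^2\chi_n^2\ge\epsilon^2\right)+12\,s\,(N+1)\left(1+\sqrt{n/\pi}\right)\frac{\lambda_0}{\beta}.
\end{align*}
One may take $N=\min\{n-s,2\tau(\epsilon/\lambda_0)+1\}$. In addition:
\begin{align*}
\mathbb E\left[\|\hat x-x^*\|_2^2\,\mathbf 1_{\{\supp(\hat x)=S\}}\right]\le\sigma^2\|A_S^\dagger\|_F^2 .
\end{align*}
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) is a union bound, since $E_j$ has measure at most $2(K+1)\lambda$.

For (ii), by Theorem \ref{thm:global} it suffices to bound the probability that $|x_j^*+z_j^k|<\lambda$, for fixed $j\in S$ and $0\le k\le N$. Write $P\eta=\sigma e^y\vartheta$, where $\vartheta$ is a unit vector independent of $y$. Since $e^{2y}\sim\chi_n^2$, the density of $y$ is:
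\begin{align*}
g(y)=\frac{2}{\Gamma(n/2)}\left(e^{2y}/2\right)^{n/2}\exp\left(-e^{2y}/2\right).
\end{align*}
This function is unimodal, with its maximum at $e^{2y}=n$. Stirling's bound $\Gamma(a)\ge\sqrt{2\pi}\,a^{a-1/2}e^{-a}$ gives $\max g\le\sqrt{n/\pi}$.

Let $v:=\log(\lambda/\lambda_0)-y$. The pair $(y,v)$ is independent of $\vartheta$ and has density $g(y)\mathbf 1_{\{0\le y+v\le1\}}$. Multiplying $\eta$ and $\lambda$ by a common positive factor multiplies $z^k$ by that factor. Hence $z^k_j=e^yZ(\vartheta,v)$ for some function $Z$. Since $\lambda\le3\lambda_0$, the event in question implies that:
\begin{align*}
|x_j^*|-3\lambda_0<e^y|Z(\vartheta,v)|<|x_j^*|+3\lambda_0.
\end{align*}
For fixed $(\vartheta,v)$, this confines $y$ to an interval of length at most $\log\frac{\beta+3\lambda_0}{\beta-3\lambda_0}\le12\lambda_0/\beta$. The probability is therefore at most:
\begin{align*}
\frac{12\lambda_0}{\beta}\int_\R\ \max_{-v\le y\le1-v}g(y)\,dv=\frac{12\lambda_0}{\beta}\,(1+\max g),
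\end{align*}
where the equality uses unimodality. The choice of $N$ comes from Lemma \ref{lem:aux}. The last assertion holds because $\hat x-x^*=A_S^\dagger\eta$ when $S$ is recovered.
\end{proof}

The following theorem collects the main conclusions. Its lower bound is proved in Section \ref{sec:sharp}.

\begin{theorem}\label{thm:summary}
Let $A\in\R^{m\times n}$ have rank $n$, let $\lambda>0$, and let $x^k$ be generated by Equation \eqref{eq:scheme}.
\begin{enumerate}[(i)]
\item For every $b$, the iterates reach a fixed point $\hat x$ within $\min\{n,2\tau+1\}$ steps, where $\tau=\tau(\|A(x^0-\hat x)\|_2/\lambda)$. Arbitrarily near any spectrum, $\min\{n,\tau+1\}$ steps can be required.
\item If $b=Ax^*+\eta$, $S=\supp(x^*)\ne[n]$, and $\|P\eta\|_2<\lambda\delta(S)$, then $\hat x$ has support $S$ unless $x_j^*\in E_j$ for some $j\in S$. Each $E_j$ is a union of at most $2\tau(\|P\eta\|_2/\lambda)+2$ intervals of length $2\lambda$.
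\item When $S$ is recovered in (ii) and $\|A\|_2=1$, every global minimizer of $F$ that retains the true terms equals $\hat x$. Under Equation \eqref{eq:strong}, $\hat x$ is the unique global minimizer.
\item No method that is exact on noiseless data from $\Lambda$ improves on the radius $\lambda\delta(S)$, in the sense of Proposition \ref{prop:optimal}.
\end{enumerate}
\end{theorem}

\begin{remark}
Consider the ridge variant of the scheme \cite{RBPK}, with a fixed penalty $\gamma\|x\|_2^2$, $\gamma>0$, started from the ridge solution. As in \cite{ZS}, it is Equation \eqref{eq:scheme} with $\sqrt\gamma I$ stacked below $A$ and zeros stacked below $b$. Theorem \ref{thm:rate} thus applies to it for $A$ of any shape and rank, with $\mu_i^2$ the eigenvalues of $A^TA+\gamma I$.
\end{remark}

\subsection{Examples and Sharpness}\label{sec:sharp}

The examples below have the form $A=L^{-1}$, with $L$ lower triangular. The columns of $A$ indexed by $U=\{k+1,\dots,n\}$ then span the last $n-k$ coordinates, so that:
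\begin{align}
A_U^\dagger v=L\,(0,\dots,0,v_{k+1},\dots,v_n)^T. \label{eq:tri}
\end{align}

\begin{lemma}\label{lem:cascade}
Let $L\in\R^{n\times n}$ be invertible, lower triangular, and entrywise nonnegative. Let $b$ have positive entries, and suppose that:
\begin{align*}
L_{jj}b_j<\lambda\quad(j\ge1),\qquad L_{jj}b_j+L_{j,j-1}b_{j-1}\ge\lambda\quad(j\ge2).
\end{align*}
Then $T=n$ and $\hat x=0$ for $A=L^{-1}$.
\end{lemma}

\begin{proof}
If $k<n$ and $S^{k-1}=\{k+1,\dots,n\}$, then Equation \eqref{eq:tri} gives $0<x^k_{k+1}<\lambda$, and $x^k_j\ge\lambda$ for $j>k+1$. So each step removes exactly one nonzero entry.
\end{proof}

The next construction adapts the plane rotations of the geometric mean decomposition \cite{JHL} so that all entries stay nonnegative.

\begin{theorem}\label{thm:lower}
Let $0<\mu_1\le\dots\le\mu_n$ and $\lambda,\epsilon>0$ be given, and compute $t:=\tau(\epsilon/\lambda)$ from these numbers. There are matrices $A\in\R^{n\times n}$ with singular values arbitrarily close to $\mu_1,\dots,\mu_n$, each with a vector $b$ satisfying $\|b\|_2\le\epsilon$, for which $T\ge\min\{n,t+1\}$.
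\end{theorem}

\begin{proof}
If $t=0$, take $A$ diagonal and $b$ small and nonzero. Let $t\ge1$. By rescaling the pair $(b,\lambda)$, and then the pair $(A,b)$, we may assume that $\lambda=1$ and $\epsilon=\sqrt t$. The numbers $\omega_i:=1/\mu_i$ then satisfy $\omega_1\cdots\omega_t\ge1$.

We first construct a nonnegative lower triangular matrix $L\in\R^{t\times t}$ with singular values $\omega_1,\dots,\omega_t$, and a positive vector $v$, such that:
\begin{align}
L_{jj}v_j\le1\le L_{jj}v_j+L_{j,j-1}v_{j-1}\quad(j\in[t]),\qquad\|v\|_2^2\le t, \label{eq:weak}
\end{align}
where the subdiagonal term is absent for $j=1$.

The basic operation is as follows. Take a nonnegative lower triangular block with last row $(r^T,c)$, and append a diagonal entry $\omega\in(0,c]$. For $\varphi\in[0,\pi/2]$, let $g:=(c^2\cos^2\varphi+\omega^2\sin^2\varphi)^{1/2}$. Rotate the last two rows through $\varphi$, and then rotate the last two columns to restore triangular form. The last two rows change as follows:
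\begin{align}
\begin{pmatrix}r^T&c&0\\0&0&\omega\end{pmatrix}\longmapsto
\begin{pmatrix}r^T\cos\varphi&g&0\\ r^T\sin\varphi&(c^2-\omega^2)\sin\varphi\cos\varphi/g&c\,\omega/g\end{pmatrix}. \label{eq:rot}
\end{align}
The other rows vanish in the last two columns, so they are unchanged. The new block is nonnegative, and its singular values are the old ones together with $\omega$.

Call $\omega_i$, $i\in[t]$, \emph{large} if $\omega_i\ge1$, and \emph{small} otherwise. Open a $1\times1$ block with an unused large value. An open block will always have diagonal $(1,\dots,1,c)$ with $c\ge1$. While an unused small value $\omega$ remains, append it by Equation \eqref{eq:rot}, according to two cases.
\begin{itemize}
\item If $c\,\omega\ge1$, choose $\varphi$ so that $g=1$. The block stays open.
\item If $c\,\omega<1$, choose $\varphi=\pi/4$. Close the block, and open a new one with an unused large value.
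\end{itemize}
The singular values of a closed block have product $c\,\omega<1$. Since $\omega_1\cdots\omega_t\ge1$, a large value is available whenever a block has to be opened. Once the small values are exhausted, each remaining large value forms a $1\times1$ block. Let $L$ be the direct sum of all the blocks.

Set $v_j:=1/L_{jj}$, except at the last index of a closed block, where $v_j:=\omega/(cg)$. At such an index $g^2=(c^2+\omega^2)/2$ and $v_{j-1}=1/g$, so:
\begin{align*}
L_{jj}v_j=\frac{2\omega^2}{c^2+\omega^2},\qquad L_{j,j-1}v_{j-1}=\frac{c^2-\omega^2}{c^2+\omega^2},\qquad v_{j-1}^2+v_j^2=\frac2{c^2}\le2.
\end{align*}
All entries of $v$ outside these pairs are at most $1$. This proves Equation \eqref{eq:weak}.

Now fix $\zeta>0$, and choose $0<\kappa\le\min\{\min_jv_j,\ 2\zeta t,\ \mu_1\}$. If $t<n$, place the $1\times1$ block $\omega_{t+1}$ in front of $L$, and the entry $\kappa$ in front of $v$. Add $\zeta$ to every entry on the first subdiagonal of $L$, and set $b:=v/(1+\zeta\kappa)$. By Equation \eqref{eq:weak}, the hypotheses of Lemma \ref{lem:cascade} hold in dimension $\min\{n,t+1\}$. Also $\|b\|_2^2\le(t+\kappa^2)/(1+\zeta\kappa)^2\le t$. Finally, append any unused $\mu_i$ to $L^{-1}$ as a diagonal block, and append zeros to $b$. This does not change $T$. The singular values tend to the prescribed ones as $\zeta\to0$.
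\end{proof}

Some perturbation of the spectrum is necessary, since $T\le1$ when all singular values are equal. The next example shows that both ends of the range $[\tau+1,2\tau+1]$ occur.

\begin{example}
For every problem, $S^0\setminus\supp(\hat x)$ has at least $T-1$ elements. Hence:
\begin{align*}
(T-1)\lambda^2\le\|x^0-\hat x\|_2^2\le\|A(x^0-\hat x)\|_2^2/\mu_1^2 .
\end{align*}
Near a constant spectrum, the bound of Theorem \ref{thm:lower} is therefore exact.

For the other end, let $n=2r+1$, $\lambda=1$, $b=(1/2,\dots,1/2)^T$, and $0<\zeta<1$. With $e_j$ the coordinate vectors, let $L$ have rows:
\begin{align*}
L_1=\zeta e_1^T,\qquad L_{2i}=2e_{2i-1}^T+e_{2i}^T,\qquad L_{2i+1}=2L_{2i}+\zeta e_{2i+1}^T\qquad(i\in[r]).
\end{align*}
By Lemma \ref{lem:cascade}, $T=2r+1$. As $\zeta\to0$, $L$ tends to a matrix of rank $r$. So $\mu_{r+1}\to\infty$ while $\mu_1$ stays bounded away from zero, and $\tau(\|b\|_2)\le r$ for small $\zeta$. Thus $T=2\tau+1$. Appending large singular values gives the same equality for any $n>2r+1$. \qed
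\end{example}

The last example of this section shows that the gain from iterating is unbounded, and that the size of the exceptional set cannot be reduced.

\begin{example}
Let $n\ge2$, $S=\{n\}$, and $M>\sqrt n$. Let $L$ have unit diagonal, entries $L_{j,j-1}=M$ for $2\le j<n$, arbitrary entries $L_{ni}$ for $i<n$, and zeros elsewhere. Since $A=L^{-1}$ is unit lower triangular, the first nonzero entry of any $w$ is also an entry of $Aw$. Hence $\delta(S)\ge1$.

Take $\eta=(\lambda/M)(1,\dots,1,0)^T$, so that $\|\eta\|_2<\lambda\delta(S)$. By Equation \eqref{eq:tri}, the iteration \eqref{eq:aux} removes one index per step, and $K=n-1$. For regular $x^*$ the scheme recovers $S$, but every earlier iterate contains a false term. This remains so as $M\to\infty$, when the noise tends to zero. Furthermore, $z^k_n=(\lambda/M)\sum_{k<i<n}L_{ni}$. A suitable last row thus makes $E_n$ a union of $K+1$ disjoint intervals. \qed
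\end{example}

\section{Application: Identification of Polynomial Dynamical Systems}\label{sec:application}

Let $u(t_1),\dots,u(t_m)\in\R^D$ be the observed states. The dictionary consists of the monomials of degree at most $p$:
\begin{align*}
A_{i\alpha}:=m^{-1/2}\,u(t_i)^\alpha,\qquad|\alpha|\le p,\qquad n=\binom{D+p}{D}.
\end{align*}
With this scaling, $\|\eta\|_2$ is the root-mean-square error in the equation. Write $f_x(u):=\sum_\alpha x_\alpha u^\alpha$ and $V_\ell:=\{\alpha:|\alpha|\le\ell\}$. The true model has degree at most $q$, that is, $S\subseteq V_q$, where $1\le q<p$. The algorithm does not know $q$.

Let $Q\subseteq[-R,R]^D$ be an axis-parallel cube of side $4h$, where $h>1$. Let $\|\cdot\|_Q$ be the $L^2$ norm for the uniform probability measure on $Q$. We assume that, for some $c>0$:
\begin{align}
\|Ax\|_2\ge c\,\|f_x\|_Q\quad\text{for all }x\in\R^n. \label{eq:spread}
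\end{align}
For instance, suppose that the samples are bounded, and that their empirical measures converge weakly to a measure which dominates $2c^2$ times the uniform probability measure on $Q$. Then the Gram matrices converge. So, for each $p$, Equation \eqref{eq:spread} holds for all large $m$ with the same $c$.

\subsection{Recovery in Logarithmically Many Steps}

\begin{theorem}\label{thm:poly}
Assume Equation \eqref{eq:spread}, and let $c_0:=\frac c3\left((q+D)R/h\right)^{-q}$. Then $\delta(S)\ge c_0$. If $\|P\eta\|_2<c_0\lambda$, then:
\begin{align*}
K\le\min\left\{p-q+1,\ \ 2+C\log(2D)\log(p/q)\right\},
\end{align*}
where $C$ depends only on $R$ and $h$. In that case the scheme recovers $S$ in $K$ steps for every regular $x^*$.
\end{theorem}

\begin{proof}
We use standard facts on Legendre polynomials \cite{Szego}. On an interval of length $4h$ with the uniform probability measure, the monic orthogonal polynomial $\pi_l$ of degree $l$ has all its roots in the interval, and:
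\begin{align}
\|\pi_l\|^2=h^{2l}\prod_{i=1}^l\frac{4i^2}{4i^2-1}\in\left[h^{2l},\ \frac\pi2h^{2l}\right]. \label{eq:legendre}
\end{align}
Let $\pi_\nu$ denote the tensor products of these polynomials on $Q$. If $\supp(x)\subseteq V_\ell$, then $f_x=\sum_{|\nu|\le\ell}y_\nu\pi_\nu$, where $|y_\nu|\le h^{-|\nu|}\|f_x\|_Q$. The coefficient of $u^\alpha$ in $\pi_\nu$ vanishes unless $\nu\ge\alpha$ entrywise. In that case its magnitude is at most $R^{|\nu|-|\alpha|}\prod_r\binom{\nu_r}{\alpha_r}$.

Let $a:=|\alpha|$. The sum of $\prod_r\binom{\nu_r}{\alpha_r}$ over $|\nu|=a+i$ is the coefficient of $\xi^i$ in $(1-\xi)^{-(a+D)}$. Therefore:
\begin{align}
|x_\alpha|\le\|f_x\|_Q\ h^{-a}\sum_{i=0}^{\ell-a}\binom{a+D+i-1}{i}\left(\frac Rh\right)^i. \label{eq:coef}
\end{align}
Set:
\begin{align*}
\xi:=1-h^{-1/(2D+2)},\qquad B:=\frac{R}{h\xi}>1,\qquad\theta:=\frac{\log h}{2\log B}.
\end{align*}
The sum in Equation \eqref{eq:coef} is at most $B^{\ell-a}(1-\xi)^{-(a+D)}$. Suppose that $\ell\ge1$ and $a\ge\ell/(1+\theta)$. Then $\ell-a\le\theta a$ and $a+D\le a(D+1)$, so each of the two factors is at most $h^{a/2}$. Hence:
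\begin{align}
|x_\alpha|\le\|f_x\|_Q\quad\text{if }\supp(x)\subseteq V_\ell\text{ and }|\alpha|\ge\ell/(1+\theta). \label{eq:top}
\end{align}
When $\ell=q$, the binomial coefficient in Equation \eqref{eq:coef} is at most $(q+D)^i/i!$. Since $\sum_i1/i!<3$, this gives:
\begin{align}
|x_\alpha|\le(c/c_0)\,\|f_x\|_Q\quad\text{for all }\alpha,\text{ if }\supp(x)\subseteq V_q. \label{eq:low}
\end{align}

Now let $\|P\eta\|_2<c_0\lambda$. Every iterate of Equation \eqref{eq:aux} satisfies:
\begin{align*}
\|f_{z^k}\|_Q\le\|Az^k\|_2/c\le\|P\eta\|_2/c<(c_0/c)\lambda<\lambda.
\end{align*}
If $U^{k-1}\subseteq V_\ell$ with $\ell>q$, then by Equation \eqref{eq:top} every index in $U^k\setminus S$ has degree less than $\ell/(1+\theta)$. Starting from $U^{-1}=V_p$, we obtain $U^{k_0-1}\subseteq V_q$ for:
\begin{align*}
k_0:=\min\left\{p-q,\ \left\lceil\frac{\log(p/q)}{\log(1+\theta)}\right\rceil\right\}.
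\end{align*}
Equation \eqref{eq:low} then gives $U^{k_0}=S$, so $K\le k_0+1$. Since $1/\xi\le1+(2D+2)/\log h$, we have $1/\log(1+\theta)\le1+1/\theta\le C\log(2D)$. This proves the bound on $K$, and recovery follows from Lemma \ref{lem:aux}.

Finally, let $w$ attain $\delta(S)$ and take $\eta=\lambda Aw$. Then $z^k=\lambda w$ for all $k$, so $U^k$ never equals $S$. By what was just proved, $\delta(S)\ge c_0$.
\end{proof}

The bound on $K$ may be used in both parts of Corollary \ref{cor:prob}, with $\epsilon\le c_0\lambda_0$ in part (ii). In particular, each exceptional set has measure $O(\lambda\log(2D)\log p)$.

\subsection{The Need for Iteration}

The radius $c_0\lambda$ does not depend on $p$. A single thresholding step behaves very differently.

\begin{example}
Suppose that the first state variable stays in $[R_0,R_1]\subset(0,\infty)$, and that the true model has no constant term. Let $f_x(u)=(1-2u_1/(R_0+R_1))^p$ and $\eta=\lambda Ax$. Then:
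\begin{align*}
\|\eta\|_2\le\lambda\left(\frac{R_1-R_0}{R_1+R_0}\right)^p.
\end{align*}
The constant term of $x^0=x^*+\lambda x$ equals $\lambda$, so $S^0\ne S$ for every $x^*$. Since $\|x\|_2\ge1$, the smallest singular value $\mu_1$ is also exponentially small in $p$. \qed
\end{example}

The order $\log p$ in Theorem \ref{thm:poly} cannot be lowered.

\begin{example}
Let $D=q=1$, $S=\{0\}$, and $Q=[16h^2,16h^2+4h]$. Choose the samples to form an equal-weight quadrature rule on $Q$ which is exact to degree $2p$; such rules exist by \cite{SZ}. Then $\|Ax\|_2=\|f_x\|_Q$, so we may take $c=1$. Let $\eta=Ax$, where:
\begin{align*}
f_x=\frac{c_0\lambda}2\sum_{l=0}^p(-2h)^{-l}\pi_l .
\end{align*}
By Equation \eqref{eq:legendre}, $\|\eta\|_2<c_0\lambda$. If $U^{k-1}=V_\ell$, then $f_{z^k}$ is this sum truncated at $l=\ell$. Let $e_{l,i}$ be the $i$-th elementary symmetric function of the roots of $\pi_l$. Then:
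\begin{align*}
|z^k_a|=\frac{c_0\lambda}2\sum_{l=a}^\ell(2h)^{-l}e_{l,l-a}.
\end{align*}
All roots are at least $16h^2$. For $a\le\ell/2$, the term $l=\ell$ alone gives $|z^k_a|\ge c_0\lambda2^{\ell-1}$. For $a\ge\ell/2$, the sequence $|z_a^k|$ is nonincreasing in $a$, because $e_{l,i}\ge\frac{l-i+1}{i}\,e_{l,i-1}\ge e_{l,i-1}$ when $1\le i\le l/2$. So, as long as $2^{\ell-1}\ge1/c_0$, we have $U^k=V_{\ell'}$ for some $\ell'\ge\lfloor\ell/2\rfloor$. The iteration ends at $S=V_0$ by the proof of Theorem \ref{thm:poly}. Hence $T=K\ge\log_2p-O(1)$ for every regular $x^*$, where the constant depends only on $h$. \qed
\end{example}

\section{Discussion}

The worst-case number of steps of the SINDy algorithm is determined, within a factor of two, by the small singular values of the dictionary and the ratio of residual to threshold. Its ability to remove false terms is determined by a different quantity, $\delta(S)$, which can stay large when the dictionary is nearly singular. Together these results quantify the benefit of iterating that was observed in \cite{ZS}.

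Several limitations remain. When the residual is large, $\tau$ can be of order $n$, and Theorem \ref{thm:lower} shows that a linear number of steps is then unavoidable in the worst case. Corollary \ref{cor:prob}(ii) uses a random threshold and noise independent of the dictionary, and it controls the mean squared error only on the event of recovery. The deterministic results allow noisy states, with $\eta$ the resulting equation error, but we have not estimated the probability of regularity in that setting. Lastly, Equation \eqref{eq:spread} with $c$ independent of $p$ requires the data to fill a cube of side greater than four, in the units in which the threshold is applied. Estimating $\delta(S)$ for data on a strange attractor is an open problem.

\end{document}
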